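\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\sk}{skew}

\title[Singularities and event points of Lemke-Howson paths]{Singularities and event points of Lemke-Howson paths in non-degenerate semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
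We study the Lemke-Howson paths of two-player semidefinite games, introduced by Ickstadt, Theobald, Tsigaridas and Varvitsiotis, under their non-degeneracy conditions and for a fixed dropped label. These conditions do not make the path smooth between event points. Every singularity of a reduced real plane algebraic curve, other than an isolated real point, occurs there up to an analytic embedding.

For $n\times n$ density matrices, we construct non-degenerate games whose path runs into a cusp of ramification index $2^{\Omega(n^2)}$, or into a point where $2^{\Omega(n^2)}$ branches cross. We also construct an open set of games, almost all non-degenerate, whose paths contain $2^{\Omega(n^2)}$ event points. The bound inherited from bimatrix games is $2^{\Omega(n)}$. The exponent $n^2$ is optimal in all three cases, at points where the equilibrium set is locally a curve and for games with finitely many event points, respectively.
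\end{abstract}

\maketitle

\section{Introduction}

The Lemke-Howson algorithm \cite{lh} finds a Nash equilibrium of a bimatrix game by following a piecewise linear path. One obtains this path by paying a large bonus $t$ for one pure strategy and tracing the equilibria of the resulting games $G(t)$ until the bonus is zero \cite{hp}. In a non-degenerate $n\times n$ game, the path never branches and has $2^{O(n)}$ segments. Savani and von Stengel \cite{svs} showed that $2^{\Omega(n)}$ segments can occur.

In \emph{semidefinite games} \cite{itt}, the strategies are density matrices. Responding to a question of Bostanci and Watrous \cite{bw}, Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} carried the Lemke-Howson paths over to this setting. The segments become algebraic curves, which are joined at \emph{event points}, and singular points are resolved by Puiseux series. They introduce a notion of non-degeneracy and state that it makes the curves between event points smooth \cite[Theorem~6.3]{ittv}. For the number of event points, they give a finiteness criterion and the lower bound coming from \cite{svs}.

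We determine how complicated these paths can be in non-degenerate games. Throughout, the bonus is paid for the first diagonal strategy, and the payoffs are arbitrary real numbers.

The smoothness statement fails already for $2\times2$ density matrices (Example~\ref{ex:node}). Our first result shows that it cannot be repaired by admitting a list of mild singularities. Every singularity of a reduced real plane curve, other than an isolated real point, occurs between two event points, and the same holds for complete intersection curves with a regular real branch (Theorem~\ref{th:universal}). Both $G$ and the game $G(t^*)$ at the singular point are non-degenerate, and the path arrives at that point without branching earlier.

Our second result is quantitative. For $n\times n$ density matrices, the singular point can be a cusp whose Puiseux series have ramification index $2^{\Omega(n^2)}$, whichever linear function serves as the parameter. It can also be a crossing of $2^{\Omega(n^2)}$ branches (Theorem~\ref{th:large}). Third, there is an open set of games, almost all non-degenerate, in which every path contains $2^{\Omega(n^2)}$ event points (Theorem~\ref{th:events}). For large $n$, this exceeds what any bimatrix game of the same order can achieve. Proposition~\ref{pr:upper} gives matching upper bounds $2^{O(n^2)}$, provided that the equilibrium set is locally a curve, respectively that the event points are finite in number.

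All three results come from one construction. In Section~\ref{se:quadratic}, we write certain systems of $\Omega(n^2)$ quadratic equations as linear sections of an orthogonal group of order $O(n)$. To carry that many parameters, the strategies must have rank $\Omega(n)$, whereas in a non-degenerate game the path starts at rank one. In Section~\ref{se:host}, we therefore build a game whose path climbs to rank about $n/2$ in a stable way and then meets a copy of the orthogonal group consisting of equilibria. A small perturbation cuts the prescribed curve out of this family. In Section~\ref{se:realize}, we remove the excess complex solutions while preserving the curve.

Universality of equilibrium sets is known for finite games with three players \cite{datta}. That result concerns a single game and does not address non-degeneracy or the course of a homotopy. In semidefinite programming, the algebraic degree, which counts complex critical points, can be $2^{\Omega(n^2)}$ \cite{fs}. The ramification of central paths is studied in \cite{bm,mst}, and the finiteness of the set of transition points of a parametric program in \cite{hmtt}. We are not aware of earlier lower bounds for the singularities of Lemke-Howson paths.

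\section{Preliminaries}

\subsection{Semidefinite games and their Lemke-Howson paths}

Let $\sym_n$ be the space of real symmetric $n\times n$ matrices, with matrix units $E_{ij}$ and operator norm $\|\cdot\|$. A \emph{strategy} is a positive semidefinite matrix of trace one. A \emph{game of order $n$} is a pair $G=(\Phi,\Psi)$ of linear maps $\sym_n\to\sym_n$, with payoffs $\langle X,\Phi(Y)\rangle$ and $\langle\Psi(X),Y\rangle$. In \cite{ittv}, these maps are called $\Phi_A$ and $\Phi'_B$. The game $G(t)$ arises by replacing $\Phi$ with $\Phi_t(Y)=\Phi(Y)+t\tr(Y)E_{11}$. A pair of strategies is a Nash equilibrium of $G(t)$ if and only if there are $w,v$ such that $W=wI-\Phi_t(Y)$ and $V=vI-\Psi(X)$ are positive semidefinite and
\begin{equation}\label{eq:comp}
XW=0,\qquad YV=0 .
\end{equation}

Let $\cL(G)$ be the set of all $(X,Y,t)$ such that $t\ge0$ and $(X,Y)$ is a Nash equilibrium of $G(t)$. A point of $\cL(G)$ is an \emph{event point} if strict complementarity fails, that is, if $X+W$ or $Y+V$ is singular. A \emph{Lemke-Howson path} is an injective continuous path in $\cL(G)$ which comes from $t=\infty$ and ends at $t=0$. Such a path exists by \cite[Theorem~4.1]{ittv}, since $\cL(G)$ is semialgebraic.

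\begin{definition}
A point $p\in\cL(G)$ is \emph{reached along} $\cA$ if $\cA$ is a closed subset of $\cL(G)$, homeomorphic to $(0,1]$ with endpoint $p$, such that $t>0$ on $\cA$, all points of $\cL(G)$ with large $t$ lie on $\cA$, and $\cA\setminus\{p\}$ is open in $\cL(G)$.
\end{definition}

In this situation, every Lemke-Howson path begins with the arc $\cA$.

\begin{definition}[{\cite[Definition~3.3]{ittv}}]
A game is \emph{non-degenerate} if the following conditions hold.

I) For all strategies $X,Y$, the largest eigenvalue of $\Phi(Y)$ has multiplicity at most $\rank Y$, and that of $\Psi(X)$ has multiplicity at most $\rank X$.

II) The system \eqref{eq:comp} with $t=0$ has finitely many normalized solutions in complex symmetric matrices $X,Y$ and complex numbers $w,v$.
\end{definition}

The system is homogeneous in $(X,v)$ and in $(Y,w)$. The normalizations $\tr X=\tr Y=1$ and $w=v=1$ both appear in \cite{ittv}. We require II) for each of them.

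\begin{example}\label{ex:node}
Let $n=2$ and
\[
\Phi(Y)=\begin{pmatrix}-\tr Y&2Y_{12}\\2Y_{12}&0\end{pmatrix},\qquad
\Psi(X)=\begin{pmatrix}\tr X&2X_{12}\\2X_{12}&0\end{pmatrix}.
\]
Let $t\ne1$. For all strategies, $\Phi_t(Y)$ and $\Psi(X)$ have simple eigenvalues, so $G(t)$ satisfies I). In a non-zero solution of \eqref{eq:comp} with $w=v=1$, the matrices $X,Y$ are multiples of $(1,a)^T(1,a)$ and $(1,b)^T(1,b)$, where $a=2Y_{12}$ and $b=2X_{12}$. The factors are determined by $(a,b)$, and
\[
b(1+a^2)=2a(1-b^2),\qquad (t-1)a(1+b^2)=2b(1-a^2).
\]
The first cubic is irreducible and does not divide the second, so there are finitely many solutions. Trace-one solutions with $wv=0$ have $X,Y\in\{E_{11},E_{22}\}$. Hence $G(t)$ is non-degenerate for all $t\neq1$.

Near $a=b=0$, the equations become $b=2a+O(a^3)$ and $a\,(t-5+O(a^2))=0$. Thus two branches of $\cL(G)$ cross at $(E_{11},E_{11},5)$. This point is reached, and it is neither an event point nor an equilibrium of $G$. The proof of \cite[Theorem~6.3]{ittv} uses $WH-X\Phi_t(K)$ as the differential of $XW$ in the direction $(H,K)$. The differential is $HW-X\Phi_t(K)$, and these two terms can cancel.
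\end{example}

Condition I) can be checked for each of the two maps separately.

\begin{lemma}\label{le:condI}
The linear maps satisfying {\rm I)} form an open set. For an orthogonal matrix $U$, this set contains
\begin{enumerate}
\item[(a)] every $\Phi$ with $\|\Phi(Y)-UYU^T\|<\frac12\|Y\|$ for all $Y\ne0$,
\item[(b)] the map $Y\mapsto UYU^T+t\tr(Y)E_{11}$, if $t>0$ and $1/t$ is not an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the eigenvalues decreasingly. Condition I) fails if and only if $\lambda_1(\Phi(Y))=\lambda_{k+1}(\Phi(Y))$ for some $k$ and some strategy $Y$ of rank at most $k$. By compactness, this is a closed condition on $\Phi$. In (a), Weyl's inequalities give $\lambda_1(\Phi(Y))>\frac12\|Y\|>\lambda_{k+1}(\Phi(Y))$. In (b), a failure means $UYU^T+tE_{11}=wP$ for a projector $P$ of rank $k+1$. Then $e_1\in\im P$ and $wP-tE_{11}$ has rank at most $k$. Hence $w=t$, and taking traces gives $kt=1$.
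\end{proof}

\subsection{The equations in Lipschitz form}

Suppose that both maps of $G$ are as in Lemma~\ref{le:condI}(a). Then $w,v>0$ on $\cL(G)$, and we may replace $(X,Y,t)$ by $(X/v,Y/w,\tau)$ with $\tau=t/w$. This identifies $\cL(G)$ homeomorphically with the set of those solutions of
\begin{equation}\label{eq:scaled}
W=I-\Phi(Y)-\tau E_{11},\qquad V=I-\Psi(X)
\end{equation}
which have $X,Y\ne0$ and $\tau\ge0$. Here $X,W,Y,V$ are positive semidefinite and satisfy \eqref{eq:comp}. The inverse map is $(X/\tr X,\,Y/\tr Y,\,\tau/\tr Y)$.

As in Robinson's normal map \cite{rob}, we use the coordinates $u=(M,M',\tau)$ with $M=X-W$ and $M'=Y-V$. Then $X,W$ are the positive and negative parts of $M$, and $Y,V$ are those of $M'$. So \eqref{eq:scaled} is an unconstrained Lipschitz system in $u$. We call its solutions the \emph{solutions of $G$}, and we call $\tr X+\tr Y$ the \emph{height} of $u$.

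Clarke's inverse function theorem \cite[Theorem~7.1.1]{clarke} says that a locally Lipschitz map $\R^k\to\R^k$ is a local homeomorphism at every point where all elements of its generalized Jacobian are invertible. If this holds along a compact set on which the map is injective, then the map is a homeomorphism from a neighborhood of that set onto an open set.

We need the generalized Jacobian of $M\mapsto(X,W)$ only at diagonal matrices $M$ with at most one zero on the diagonal. By \cite{pss}, its elements are given by $\dot X_{ij}=\omega_{ij}\dot M_{ij}$ and $\dot W=\dot X-\dot M$, so that
\begin{equation}\label{eq:lin}
(1-\omega_{ij})\dot X_{ij}=-\omega_{ij}\dot W_{ij},\qquad \omega_{ij}=\omega(M_{ii},M_{jj}).
\end{equation}
Here $\omega(a,b)=(a^++b^+)/(|a|+|b|)$ with $a^+=\max(a,0)$, and $\omega(0,0)$ is any number in $[0,1]$. The same applies to $M'$.

\section{Quadratic systems and orthogonal matrices}\label{se:quadratic}

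We measure a quadratic system by the size of one matrix product that contains all its quadratic terms.

\begin{definition}
A \emph{system of width $d$} is a map $f:\R^N\times\R\to\R^N$ of the form
\[
f(z,\sigma)=\ell\bigl(A(z)^TB(z)\bigr)+\lambda(z,\sigma),
\]
where $A,B:\R^N\to\R^{d\times d}$ and $\ell$ are linear, $A$ is injective and $\lambda$ is affine. A \emph{starting point} is a zero $(z^0,0)$ of $f$ at which $\partial f/\partial z$ is invertible.
\end{definition}

Translating $z$ preserves the width. Arbitrary quadratic forms in $z$ are available in width $N$, by taking $A(z)=B(z)=e_1z^T$. By forming block diagonal matrices, widths add when systems are combined, and one further variable or product costs one unit. The next lemma provides $\Omega(d^2)$ useful forms in width $d$. It combines the representation of skew polynomials by matrices (see \cite{vdh} for differential operators) with the quadratic weights from Strassen's degeneration of matrix multiplication \cite{strassen}.

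\begin{lemma}\label{le:forms}
Let $N=m^2$. There is a system $(Q_1,\dots,Q_N)$ of width $4m$ with
\[
Q_k(z)=z_k^2+\sum_{i<k<j}c_{ijk}z_iz_j ,
\]
and the coefficients $c_{ijk}$ can be made arbitrarily small.
\end{lemma}

\begin{proof}
On $\R^{4m}$, let $S$ be the nilpotent shift $e_i\mapsto e_{i+1}$ and $D=\diag(2,4,\dots,2^{4m})$. Put $F_{(a,b)}=S^aD^b$. Since $DS=2SD$, the product $F_\nu F_{\nu'}$ is a positive multiple of $F_{\nu+\nu'}$. The matrices $F_{(a,b)}$ with $0\le a,b\le2m-2$ are linearly independent: different $a$ give different subdiagonals, and for fixed $a$ we obtain a Vandermonde matrix.

Let $\nu_1<\dots<\nu_N$ be the elements of $\{0,\dots,m-1\}^2$ in lexicographic order. For $\theta>0$, set $B(z)=A(z)^T=\sum_i\theta^{|\nu_i|^2}z_iF_{\nu_i}$. Let $Q_k$ be the coefficient of $F_{2\nu_k}$ in $B(z)^2$, scaled so that $z_k^2$ has coefficient one. Any other term $z_iz_j$ with $i\le j$ has $\nu_i+\nu_j=2\nu_k$, hence $i<k<j$. Its coefficient is a constant times $\theta^{|\nu_i|^2+|\nu_j|^2-2|\nu_k|^2}$, which tends to zero with $\theta$.
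\end{proof}

The mixed terms do not disturb repeated squaring.

\begin{lemma}\label{le:chain}
Consider the equations $z_{k+1}=Q_k(z)$ for $1\le k<N$.
\begin{enumerate}
\item[(a)] The only complex solution with $z_1z_N=0$ is $z=0$.
\item[(b)] Near $0$, the solutions form an analytic curve with parameter $z_1$, on which $z_N=z_1^{2^{N-1}}(1+O(z_1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z_1=\dots=z_k=0$, then $z_{k+1}=Q_k(z)=0$. If $z_{k+1}=\dots=z_N=0$, then $z_k^2=Q_k(z)=0$. This gives (a).

The implicit function theorem expresses all $z_j$ as power series in $z_1$ without constant term. Fix $k<N$, and let $o$ be the least order among $z_{k+1},\dots,z_N$. It is finite by (a). All terms of $Q_j$ for $j>k$, and all mixed terms of $Q_k$, have order greater than $o$. Hence the order $o$ is attained by $z_{k+1}$, and $z_{k+1}=z_k^2(1+O(z_1))$.
\end{proof}

Next we make the equations linear, at the price of an orthogonality constraint. Put $q=4d$ and $\mathcal H=\{H\in\R^{q\times q}: I+H\text{ is orthogonal}\}$. Let $\mathcal H_\C$ be the set of complex $H$ with $(I+H)^T(I+H)=I$.

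\begin{lemma}\label{le:section}
Let $f$ have width $d$ and starting point $(0,0)$, and let $\rho,\delta'>0$. There are a linear map $L$ from $\R^{q\times q}\times\R$ to the skew-symmetric $q\times q$ matrices and an analytic embedding $z\mapsto H_z$ of the ball $|z|<\rho$ into $\mathcal H$, with $H_0=0$ and $\|H_z\|<\delta'$, such that:
\begin{enumerate}
\item[(a)] $\{(H_z,\sigma):|z|<\rho,\ f(z,\sigma)=0\}$ is an open subset of $\{(H,\sigma)\in\mathcal H\times\R:L(H,\sigma)=0\}$.
\item[(b)] $L(Z,0)=-Z$ for all skew-symmetric $Z$.
\item[(c)] If $f$ depends on $\sigma$, then $L(0,1)\ne0$. If $f(\cdot,\frac12)$ has finitely many complex zeros, then $L(\cdot,\frac12)$ has finitely many zeros in $\mathcal H_\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\low O$ be the strictly lower triangular part of $O$. Near $I$, the map $\low$ is an analytic chart of the real orthogonal group. Moreover, each sufficiently small value of $\low$ is taken by only finitely many complex orthogonal matrices. Indeed, suppose that the first $j-1$ columns are known and close to $\pm e_1,\dots,\pm e_{j-1}$. Orthogonality expresses $O_{1j},\dots,O_{j-1,j}$ as affine functions of $O_{jj}$ with small coefficients. The normalization of column $j$ is then a quadratic equation close to $O_{jj}^2=1$. So there are two choices for this column, and they are close to $\pm e_j$.

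Divide $O$ into blocks $O^{ab}$ of size $d\times d$. For small $\kappa>0$, impose the conditions
\[
\low O=\kappa\begin{pmatrix}0&0&0&0\\0&0&0&0\\A(z)&B(z)&0&0\\I&-C&0&0\end{pmatrix},\qquad O^{12}=0,\qquad \ell(C)+\lambda(z,\sigma)=0 .
\]
Since $A$ is injective, the auxiliary unknowns $z$ and $C$ can be read off linearly from $O$. What remains are $\bigl(\binom q2-N-d^2\bigr)+d^2+N=\binom q2$ affine equations in $(O,\sigma)$.

Under the first condition, orthogonality of the first two block columns says
\begin{equation}\label{eq:orth}
(O^{11})^TO^{12}=\kappa^2\bigl(C-A(z)^TB(z)\bigr).
\end{equation}
Hence every real or complex orthogonal solution has $C=A(z)^TB(z)$ and $f(z,\sigma)=0$. Conversely, for $|z|<\rho$, let $O_z$ be the matrix in the chart whose lower part is the displayed one, with $C=A(z)^TB(z)$. It has $O_z^{12}=0$ by \eqref{eq:orth}. So the solutions in the chart with $|z|<\rho$ are exactly the pairs $(O_z,\sigma)$ with $f(z,\sigma)=0$.

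Substitute $O=O_0(I+H)$ and put $H_z=O_0^TO_z-I$. The equations hold at $(H,\sigma)=(0,0)$, so they take the form $L_0(H,\sigma)=0$ with $L_0$ linear. For small $\kappa$, we obtain $\|H_z\|<\delta'$ as well as (a) and (c) for $L_0$.

Finally, consider a tangent vector to the orthogonal group at $O_0$ which satisfies the linearized equations with $\dot\sigma=0$. Then $\dot C=0$ by \eqref{eq:orth}, and $\dot z=0$ because $(0,0)$ is a starting point. Thus $\low\dot O=0$ and $\dot O=0$. So $Z\mapsto L_0(Z,0)$ is an isomorphism from the skew-symmetric matrices to $\R^{\binom q2}$. Composing $L_0$ with the negative of its inverse gives $L$.
\end{proof}

\section{A Lemke-Howson path which reaches high rank}\label{se:host}

In this section, we fix $\rho>0$, a system $f$ of width $d$ with starting point $(0,0)$, and $n\ge4000d$. We put
\[
q=4d,\quad c=n-q,\quad r=\lfloor c/2\rfloor-3,\quad h_1=2r+1,\quad t^*=1/(r+\tfrac12).
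\]

\subsection{The basic game}

With respect to $\R^n=\R^c\oplus\R^q$, write $X=\left(\begin{smallmatrix}X_1&X_2\\X_2^T&X_3\end{smallmatrix}\right)$. Let $U$ be the cyclic shift $e_i\mapsto e_{i+1}$ on $\R^c$, and $\tilde U=U\oplus I$. We start from the game $Y\mapsto\tilde UY\tilde U^T$, $X\mapsto X$, in which the second player imitates the first and the first tries to stay one step ahead. We modify it on a subspace that is almost invariant under the shift.

Let $J\in\R^{c\times q}$ be the matrix whose $j$-th column has the entry $1/\sqrt{99}$ in the rows $100j-98,\dots,100j$ and zeros elsewhere. Let $J'=U^TJ$. Both matrices have orthonormal columns, and $\|J-J'\|=\sqrt{2/99}$. For $H=2Z-2T$ with $Z$ skew-symmetric and $T$ symmetric, and for $X\in\sym_n$, set
\[
\Delta(H)=\begin{pmatrix}-JTJ^T&JZ\\Z^TJ^T&T\end{pmatrix},\quad Z(X)=\sk(J^TX_2),\quad \pi(X)=2Z(X)-2X_3,
\]
where $\sk(C)=\frac12(C-C^T)$. Define $\Delta'$, $Z'$ and $\pi'$ in the same way from $J'$. Then $\pi\Delta$ and $\pi'\Delta'$ are the identity. For $C\in\sym_c$, let $\Gamma(C)$ have zero diagonal and off-diagonal entries $\Gamma(C)_{ij}=\sum_{l=1}^cC_{i+l,j+l}$, with indices modulo $c$. The game $G_0=(\Phi^0,\Psi^0)$ is given by
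\begin{align*}
\Phi^0(Y)&=\tilde UY\tilde U^T-\varepsilon\,\bigl(\Gamma(Y_1+J'Y_3J'^T)\oplus0\bigr),\\
\Psi^0(X)&=X+\Delta'(\pi(X))-\Delta(\pi(X)).
\end{align*}
The term with $\varepsilon$ will prevent the path from branching. We have $\|\Psi^0(X)-X\|\le3\sqrt{2/99}\,\|X\|\le0.43\|X\|$. Fix $\varepsilon>0$ so small that Lemma~\ref{le:condI}(a) applies to $\Phi^0$ and that $G_0(t^*)$ satisfies I). The latter is possible by Lemma~\ref{le:condI}(b) and openness.

For diagonal $D$ with $D_3=0$, the definitions give
\begin{equation}\label{eq:action}
\Phi^0(D+\Delta'(H))=\tilde UD\tilde U^T+\Delta(H),\qquad \Psi^0(D+\Delta(H))=D+\Delta'(H).
\end{equation}

For $\frac12\le h\le h_1+3$ and $1\le j\le2c$, let $\mu_j$ be the point of $[-1,1]$ nearest to $h-j+1$. Define $u(h)$ by $\tau=1$ and
\[
M=\diag(\mu_1,\mu_3,\dots,\mu_{2c-1})\oplus(-I),\qquad M'=\diag(\mu_2,\mu_4,\dots,\mu_{2c})\oplus(-I).
\]
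Since $(-\mu_j)^+=1-\mu_{j-1}^+$ for $j\ge2$, this is a solution of $G_0$ of height $h$. Write $X=D_x\oplus0$ and $Y=D_y\oplus0$ at this point. The diagonal entries $x_1,y_1,x_2,y_2,\dots$ rise to $1$ one after the other. Put
\[
\sigma(Y)=Y_{r+1,r+1}+Y_{r+2,r+2},
\]
and let $\sigma(h)$ be its value at $u(h)$. It vanishes for $h\le h_1$. On the next three unit intervals, it rises to $1$, stays at $1$, and rises to $2$.

\begin{lemma}\label{le:flat}
Let $h_1\le h\le h_1+3$ and $H\in\mathcal H$. Adding $\Delta(H)$ to $X$ and $\Delta'(H)$ to $Y$ turns $u(h)$ into a solution $u(h,H)$ of $G_0$. The spectra of $X,W,Y,V$ do not change.
\end{lemma}

\begin{proof}
By \eqref{eq:action}, the matrices $W$ and $V$ change by $-\Delta(H)$ and $-\Delta'(H)$. Thus $X$ and $W$ change only on their common invariant subspace $\im J\oplus\R^q$. In the basis given by $J$, they become $P(H)$ and $I-P(H)$ there, where
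\[
P(H)=\begin{pmatrix}I-T&Z\\Z^T&T\end{pmatrix}.
\]
The same holds for $Y$ and $V$ with $J'$. For $O=I+H$, the matrix $2P(H)-I$ maps $(\xi,\xi)$ to $(O\xi,-O\xi)$ and $(\xi,-\xi)$ to $(O^T\xi,O^T\xi)$. Hence, over $\R$ or $\C$,
\begin{equation}\label{eq:proj}
P(H)^2=P(H)\iff O^TO=I .
\end{equation}
So $P(H)$ is a projector of rank $q$, as is $P(0)$.
\end{proof}

\subsection{The linearization along the path}

For a skew-symmetric $q\times q$ matrix $K$, let $\Xi(K)\in\sym_n$ have zero diagonal blocks and $\Xi(K)_2=(J-UJ)K$. The \emph{extended system} of a game is
\begin{equation}\label{eq:ext}
W=I-\Phi(Y)-\Xi(K)-\tau E_{11},\qquad V=I-\Psi(X),
\end{equation}
with unknowns $(u,K)$.

\begin{lemma}\label{le:linear}
Consider the map formed by the extended system of $G_0$ and the height. Let $(\dot u,K)$ lie in the kernel of an element of its generalized Jacobian at $(u(h),0)$, where $\frac12\le h\le h_1+3$. Put $Z=Z(\dot X)$. Then $\dot\tau$ and the diagonal blocks of $\dot X,\dot Y$ vanish, and
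\begin{equation}\label{eq:block2}
\dot X_2=D_xJ(Z+K),\qquad \dot Y_2=D_y(J'Z+JK).
\end{equation}
In particular, $Z=K=0$ implies $\dot u=0$.
\end{lemma}

\begin{proof}
At most one $\mu_j$ vanishes, so \eqref{eq:lin} applies. It gives $\dot X_3=\dot Y_3=0$. Therefore
\[
-\dot W_1=U\dot Y_1U^T-\varepsilon\Gamma(\dot Y_1)+\dot\tau E_{11},\qquad -\dot V_1=\dot X_1 ,
\]
and the cyclic diagonals of the first block decouple. Fix $0\le k\le c/2$. With cyclic indices, put
\[
b_{2i-1}=\dot X_{i,i+k},\qquad b_{2i}=\dot Y_{i,i+k},\qquad \omega_j=\omega(\mu_j,\mu_{j+2k}).
\]

First let $k=0$. Then $b_{2c}=0$, and $\omega_1=1$ gives $\dot\tau=0$. For $j\ge2$, we have $(1-\omega_j)b_j=\omega_jb_{j-1}$. If $l$ is the last index with $\mu_l>0$, it follows that only $b_l$ and $b_{l+1}$ can be non-zero. The height equation gives $b_l+b_{l+1}=0$. Hence $b_{l+1}=\omega_{l+1}(b_l+b_{l+1})=0$ and $b_l=0$.

Now let $k\ge1$ and $\Sigma=\sum_ib_{2i}$. After a change of sign, $\Sigma\ge0$. The equations are
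\[
(1-\omega_j)b_j=\begin{cases}\omega_j(b_{j-1}-\varepsilon\Sigma)&\text{for odd }j,\\ \omega_jb_{j-1}&\text{for even }j.\end{cases}
\]
We have $\mu_j\ge0$ exactly for $1\le j\le\lfloor h\rfloor+1$, and $\lfloor h\rfloor+1<c$. Hence $\omega_j=1$ exactly for $1\le j\le l$, where now $l=\lfloor h\rfloor+1-2k$. Also $\omega_{2c-2k}=0$, so $b_{2c-2k}=0$. Moving forward from this index, we obtain $b_j\le0$ as long as $\omega_j<1$, with equality if $\Sigma=0$.

If $l<1$, this covers the whole cycle. Then $\Sigma=0$ and all $b_j$ vanish. If $l\ge1$, we get $b_{2c}\le0$, while the equation for $j=1$ says $b_{2c}=\varepsilon\Sigma$. Again $\Sigma=0$. The equations now give $b_j=0$ for $1\le j<l$, and $b_j=\theta_jb_l$ with $\theta_j\ge0$ for $l\le j\le2c$. Here $\theta_l=1$, and $\theta_{l+1}>0$ because $\mu_{l+1}>0$. One of $l,l+1$ is even, so $\Sigma=0$ forces $b_l=0$. We have shown $\dot X_1=\dot Y_1=0$.

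In the off-diagonal block, \eqref{eq:lin} reads
\[
\dot X_2=D_x\bigl(U\dot Y_2+(J-UJ)K\bigr),\qquad \dot Y_2=D_y\bigl(\dot X_2+(J'-J)Z\bigr).
\]
Since $y_c=0$, the matrix $D_xUD_y$ is nilpotent. So this system has a unique solution for given $Z$ and $K$. The matrices \eqref{eq:block2} solve it, because $y_ix_i=y_i$, because $x_{i+1}y_i=x_{i+1}$ for $i<c$, and because the last rows of $J$ and $J'$ vanish.
\end{proof}

\begin{lemma}\label{le:unique}
There are $\delta>0$ and an open neighborhood $\cO$ of $\{u(h):h_1\le h\le h_1+3\}$ with the following property. For every game within distance $\delta$ of $G_0$, a solution of \eqref{eq:ext} with $u\in\cO$ and $\|K\|<\delta$ is determined by its height and by $Z(X)$.
\end{lemma}

\begin{proof}
For $h\ge h_1$, we have $D_xJ=J$, so \eqref{eq:block2} gives $Z=Z+K$. Hence $K=0$, and the further condition $Z=0$ gives $\dot u=0$. Apply Clarke's theorem to the map sending $(u,K,G)$ to the residual of \eqref{eq:ext}, the height, $Z(X)$ and $G$.
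\end{proof}

\subsection{Inserting the equations}

For small skew-symmetric $Z$, the matrix $H^Z=2Z+(I+4Z^2)^{1/2}-I$ lies in $\mathcal H$. Choose a bounded open neighborhood $\cO'\subset\cO$ of the same arc so small that, for all $u\in\cO'$ of height $h\in[h_1,h_1+3]$, the points $u(h,H^{Z(X)})$ lie in a fixed compact subset of $\cO$. Choose $\delta'>0$ such that $u(h,H)\in\cO'$ whenever $\|H\|\le\delta'$. Let $L$ and $H_z$ be given by Lemma~\ref{le:section}. Define $G_1=(\Phi^1,\Psi^0)$ by
\[
\Phi^1(Y)=\Phi^0(Y)+\Xi(K(Y)),\qquad K(Y)=\eta\,L(\pi'(Y),\sigma(Y)).
\]
Here $\eta\in(0,\frac12]$ is so small that $\|K(Y)\|<\delta$ on $\cO'$, that Lemma~\ref{le:condI}(a) applies to $\Phi^1$, and that $G_1(t^*)$ satisfies I). The points $u(h)$ with $h\le h_1$ are solutions of $G_1$.

\begin{prop}\label{pr:early}
There is an open neighborhood of $\{u(h):\frac12\le h\le h_1\}$ in which every game $G$ close to $G_1$ has exactly one solution $u_G(h)$ of each height $h\in[\frac12,h_1]$. It depends continuously on $(G,h)$. The point $u_G(h_1)$ is reached along $\cA=\{u_G(h):h_0<h\le h_1\}$, where $h_0=1/\lambda_1(\Psi(E_{11}))$.
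\end{prop}

\begin{proof}
We apply Clarke's theorem to the map formed by \eqref{eq:scaled}, the height and $G$. A kernel vector at $(u(h),G_1)$ satisfies the hypothesis of Lemma~\ref{le:linear} with $K=K(\dot Y)$. Thus $\sigma(\dot Y)=0$ and $\pi'(\dot Y)=2Z'(\dot Y)$, and Lemma~\ref{le:section}(b) gives $K=-2\eta Z'(\dot Y)$.

The matrices $J^TD_xJ$, $J'^TD_yJ'$ and $J'^TD_yJ$ are diagonal with entries in $[0,1]$. Let $\gamma,\gamma',\gamma''$ be the respective means of their $i$-th and $j$-th entries. By \eqref{eq:block2},
\[
Z_{ij}=\gamma(Z_{ij}+K_{ij}),\qquad K_{ij}=-2\eta(\gamma'Z_{ij}+\gamma''K_{ij}).
\]
Hence $Z_{ij}=\gamma(1-\theta)Z_{ij}$ with $\theta=2\eta\gamma'/(1+2\eta\gamma'')\in[0,1]$. If $\gamma=1$, then $\gamma'=1$, since $x_{l+1}=1$ implies $y_l=1$. So $\gamma(1-\theta)<1$ in all cases. Thus $Z=K=0$ and $\dot u=0$, which proves the first two claims.

The solutions with $Y=0\ne X$ are given by $X=hE_{11}$ and $\tau=1$ with $0<h\le h_0$, and $h_0$ is close to $1$. By uniqueness, $u_G(h)$ has $Y=0$ exactly for $h\le h_0$. As $t\to\infty$ in $\cL(G)$, the first strategy tends to $E_{11}$ and $w/t\to1$. The corresponding solutions tend to $u_G(h_0)$, so they eventually lie on $\cA$. Uniqueness also shows that $\cA\setminus\{u_G(h_1)\}$ is open in $\cL(G)$.
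\end{proof}

The next statement applies to $G=G_1$ with $\tilde u=u$. We formulate it so that it also covers the perturbation in Section~\ref{se:realize}.

\begin{prop}\label{pr:late}
Let $G$ be close to $G_1$, and let $h$ range over a subinterval of $[h_1,h_1+3]$. Suppose that the game $G-G_1+G_0$ has solutions $\tilde u(h,H)$ for $H\in\mathcal H$, which are uniformly close to $u(h,H)$ and have the same height and the same values of $\pi(X)$, $\pi'(Y)$ and $\sigma(Y)$. Then the solutions of $G$ in $\cO'$ of height $h$ are exactly the points $\tilde u(h,H)\in\cO'$ with $L(H,\sigma(h))=0$.
\end{prop}

\begin{proof}
These points have $K(Y)=0$, so they are solutions of $G$. Conversely, let $u\in\cO'$ be a solution of $G$ of height $h$, and put $H=H^{Z(X)}$. Both $(u,K(Y))$ and $(\tilde u(h,H),0)$ solve the extended system of $G-G_1+G_0$. They have the same height and the same $Z(X)$, so they coincide by Lemma~\ref{le:unique}. In particular, $\eta L(H,\sigma(h))=K(Y)=0$.
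\end{proof}

\section{Realizing curves in non-degenerate games}\label{se:realize}

It remains to establish condition II). We perturb the game generically, but keep it fixed on two subspaces that contain the curve. The following dimension count is a relative version of the usual one for semidefinite complementarity (cf.\ \cite{aho}).

\begin{lemma}\label{le:generic}
{\rm(a)} Let $\mathcal U,\mathcal V\subset\sym_n$ be subspaces of dimension at most $s$. Let $\mathcal G$ be the affine space of games with prescribed restrictions $\Psi|_{\mathcal U}$ and $\Phi|_{\mathcal V}$, and fix $t$. Suppose that $X,V,Y,W$ have corank at most $k$ for all non-zero $X\in\mathcal U_\C$, $Y\in\mathcal V_\C$ and all $v,w\in\C$, where $s+k(k+1)\le\binom{n+1}2$. Then for almost all $G\in\mathcal G$, the system \eqref{eq:comp} has, up to scaling, finitely many complex solutions with $X,Y\ne0$ and $(X,Y)\notin\mathcal U_\C\times\mathcal V_\C$.

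{\rm(b)} Almost all games of order $n$ satisfy {\rm II)} and have finitely many event points.
\end{lemma}

\begin{proof}
(a) It suffices to show that the constructible set of triples $(G,[X:v],[Y:w])$ in question has dimension at most $\dim\mathcal G$. The complex symmetric matrices of corank $a$ have dimension $d_a=\binom{n+1}2-\binom{a+1}2$. For such a matrix $X$, the equation $XW=0$ imposes $d_a$ independent linear conditions on a symmetric matrix $W$. If $Y\notin\mathcal V_\C$, then $W$ ranges over all symmetric matrices as $\Phi$ varies, so we get $d_a$ independent conditions on $\Phi$. The analogous statement holds for $\Psi$.

Let $X\notin\mathcal U_\C$ and $Y\notin\mathcal V_\C$ have coranks $a$ and $b$. Then the two projective points have $d_a+d_b$ parameters, and there are $d_a+d_b$ conditions on $G$.

Let $X\in\mathcal U_\C$ and $Y\notin\mathcal V_\C$. The point $[X:v]$ has at most $s$ parameters and determines $V$ up to scaling. Then $YV=0$ leaves at most $\binom{k+1}2$ parameters for $[Y:w]$. There are at least $d_k\ge s+\binom{k+1}2$ conditions on $\Phi$. The remaining case is symmetric.

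(b) Condition II) is the case $\mathcal U=\mathcal V=0$; for $w=v=1$, note that $X=0$ if and only if $Y=0$. For the event points, let $t$ vary as well. This adds one parameter, and the failure of strict complementarity adds one determinantal condition on $W$ or $V$.
\end{proof}

\begin{thm}\label{th:realize}
Let $f$ be a system of width $d$ with starting point $(0,0)$. Suppose that $f$ depends on $\sigma$ and that $f(\cdot,\frac12)$ has finitely many complex zeros. Let $\rho>0$, $n\ge4000d$ and
\[
\mathcal Z=\{(z,\sigma):f(z,\sigma)=0,\ |z|<\rho,\ 0<\sigma<1\}.
\]
There are a game $G$ of order $n$ and an analytic embedding $\iota$ of $\{|z|<\rho\}\times[0,1]$ into $\sym_n\times\sym_n\times\R$, with last coordinate $t=1/(r+\sigma)$, such that:
\begin{enumerate}
\item[(a)] $G$ and $G(t^*)$ are non-degenerate, where $t^*$ corresponds to $\sigma=\frac12$.
\item[(b)] The point $\iota(0,0)$ is reached along an arc $\cA$ disjoint from $\iota(\mathcal Z)$, and $\cA\cup\iota(\mathcal Z)$ is an open subset of $\cL(G)$.
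\item[(c)] No point of $\iota(\mathcal Z)$ is an event point or a Nash equilibrium of $G$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the notation of Section~\ref{se:host} and write $I_k=E_{11}+\dots+E_{kk}$. For $h\le h_1+1$, the matrices $X,Y$ at the points $u(h,H)$ belong to the linear families
\[
X^0=\alpha I_{r+1}+\Delta(H),\qquad Y^0=\alpha'I_r+\beta E_{r+1,r+1}+\Delta'(H').
\]
These families contain matrices of low rank, so we first tilt them.

\emph{The space of games.} Let $R=r-100q-1$, and consider the index sets $\mathcal I=\{100q+2,\dots,r\}$ and $\mathcal J=\{c-R+1,\dots,c\}$ of size $R$. Choose a linear map $S:\R\times\R^{q\times q}\to\sym_R$ such that
\begin{equation}\label{eq:S}
\rank(\lambda I+S(\beta,H))>R-2q\quad\text{for all complex }(\lambda,\beta,H)\ne0 .
\end{equation}
A generic $S$ has this property, because corank $2q$ has codimension $q(2q+1)>q^2+1$. Subtracting multiples of $I$ and scaling, we may assume that $S$ has traceless values and is as small as we wish. Let $S_{\mathcal I}$ and $S_{\mathcal J}$ denote $S$ placed in the corresponding principal block. Let $\mathcal U$ and $\mathcal V$ consist of the matrices
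\[
X=X^0+S_{\mathcal I}(0,H),\qquad Y=Y^0+S_{\mathcal I}(\beta,H').
\]
Let $\mathcal G$ be the space of games which map them to $\Psi^0(X^0)-S_{\mathcal J}(0,H)$ and $\Phi^1(Y^0)-S_{\mathcal J}(\beta,H')$. With $K=\eta L(H',\beta)$, this means
\begin{align*}
\Psi(X)&=\alpha I_{r+1}+\Delta'(H)-S_{\mathcal J}(0,H),\\
\Phi(Y)&=\alpha'(I_{r+1}-E_{11})+\beta E_{r+2,r+2}+\Delta(H')+\Xi(K)-S_{\mathcal J}(\beta,H').
\end{align*}
As $S\to0$, the distance from $G_1$ to $\mathcal G$ tends to zero. We take $S$ small and $G\in\mathcal G$ generic and close to $G_1$. Then $G$ and $G(t^*)$ satisfy I).

\emph{Condition II).} Let $t\in\{0,t^*\}$, and let $X\in\mathcal U_\C$ and $Y\in\mathcal V_\C$ be non-zero. By \eqref{eq:S}, their $\mathcal I$-blocks have rank greater than $R-2q$. So does the $\mathcal J$-block $wI+S(\beta,H')$ of $W$, unless $(w,\beta,H')=0$. In that case, the $\mathcal I$-block $-\alpha'I$ of $W$ is invertible. The same argument applies to $V$. Since $n\ge1000q$, all four coranks are at most $n-R+2q\le0.61n$. So Lemma~\ref{le:generic}(a) applies with $s=q^2+2$.

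It remains to solve \eqref{eq:comp} for these $X$ and $Y$. The $\mathcal I$-blocks give $w=\alpha'$ and $v=\alpha$. As $\tr X=(r+1)\alpha$, either normalization implies $\alpha\ne0$, and we rescale to $\alpha=1$. For $0\le j\le q$, row $100j+1$ of $X$ is a unit vector, so this row of $W$ vanishes. For $j=0$, this gives $w=t\tr Y$. For $j\ge1$, the corresponding row of $J-UJ$ is $-e_j^T/\sqrt{99}$, and we obtain $K=0$.

Put $P=P(H)$, and let $P'$ be the restriction of $Y$ to $\im J'\oplus\C^q$ in the basis given by $J'$. Restricting as in Lemma~\ref{le:flat}, we get $P(\alpha'I-P')=0$ and $P'(I-P)=0$. Both matrices are symmetric, so $P'=PP'=\alpha'P$, that is, $H'=\alpha'H$. If $\alpha'=0$, then $L(0,\beta)=0$. By Lemma~\ref{le:section}(c), this gives $\beta=0$ and $Y=0$, which is excluded. So we may rescale to $\alpha'=1$. By \eqref{eq:proj},
\[
H'=H\in\mathcal H_\C,\qquad L(H,\beta)=0,\qquad t(r+\beta)=1 .
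\]
For $t=0$, there is no solution. For $t=t^*$, we have $\beta=\frac12$, and there are finitely many solutions by Lemma~\ref{le:section}(c). This proves (a).

\emph{The path.} For $h\in[h_1,h_1+1]$ and $H\in\mathcal H$, take $\alpha=\alpha'=\tau=1$, $\beta=h-h_1$ and $H'=H$. This gives a solution $\tilde u(h,H)$ of $G-G_1+G_0$. Indeed, compared with $u(h,H)$, only the $\mathcal I$-blocks of $X,Y$ and the $\mathcal J$-blocks of $W,V$ change. They stay positive definite, and their complementary blocks stay zero. So Proposition~\ref{pr:late} applies.

Let $\iota(z,\sigma)$ be the point $\tilde u(h_1+\sigma,H_z)$, scaled back to trace one. It is an analytic embedding, since $t=1/(r+\sigma)$ and $H_z$ is a linear function of $X$. Moreover, $\tilde u(h_1,0)=u(h_1)=u_G(h_1)$. Now (b) follows from Proposition~\ref{pr:early} for heights up to $h_1$, and from Proposition~\ref{pr:late} and Lemma~\ref{le:section}(a) for larger heights. For $0<\sigma<1$, no $\mu_j$ vanishes, so $\iota(\mathcal Z)$ contains no event point. It contains no equilibrium of $G$, because there was no solution in $\mathcal U\times\mathcal V$ for $t=0$.
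\end{proof}

\section{On the singularities and the event points of the curve}

We call $p=(X,Y,t^*)\in\cL(G)$ \emph{admissible} if $p$ is reached, $G$ and $G(t^*)$ are non-degenerate, and $p$ is neither an event point nor a Nash equilibrium of $G$. Such a point satisfies all hypotheses of \cite[Theorem~6.3]{ittv}.

Let $f$ be as in Theorem~\ref{th:realize}, up to a translation of $z$. Suppose that its zero set contains the graph of a continuous function on $0\le\sigma\le\frac12$, which begins at the starting point and along which $\partial f/\partial z$ is invertible for $\sigma<\frac12$. For large $\rho$, the embedding $\iota$ then maps the end of this graph to an admissible point $p$. It maps the germ of $\{f=0\}$ onto the germ of $\cL(G)$ at $p$. We apply this to three systems.

\begin{thm}\label{th:universal}
Let $g:\R^{k+1}\to\R^k$ be a polynomial map whose complex zero set has dimension one. Suppose that the origin is an accumulation point of real zeros at which the Jacobian of $g$ has rank $k$. Then there are a game $G$ and an admissible point $p$ such that the germ of $\cL(G)$ at $p$ is the image of the germ of $\{g=0\}$ at the origin under a real analytic embedding of $(\R^{k+1},0)$.

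In particular, this holds for every non-zero square-free $g\in\R[x,y]$ for which the origin is a non-isolated real zero.
\end{thm}

\begin{proof}
After a linear change of variables, the last coordinate $s$ is non-constant on every irreducible component of the complex curve. So there are finitely many complex zeros with $s=0$. By curve selection, and after possibly replacing $s$ by $-s$, there is a real half-branch at the origin which is an analytic graph over an interval $-a\le s<0$ and on which the Jacobian has rank $k$. There, the derivative with respect to the first $k$ variables is invertible.

Add the equation $s=a(2\sigma-1)$. Introduce further variables, each defined as the product of two earlier ones, until $g$ becomes affine. The zero set of the resulting quadratic system is the graph of a polynomial map over $\{g=0\}$, and the preceding remark applies.
\end{proof}

Consider a half-branch of $\cL(G)$ at $p$ and a linear function $\lambda$ of $(X,Y,t)$ which is not constant on it. The \emph{ramification index} with respect to $\lambda$ is the least $k$ such that all coordinates on the half-branch are power series in $|\lambda-\lambda(p)|^{1/k}$.

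\begin{thm}\label{th:large}
Let $n\ge72000$ and $N=\lfloor n/36000\rfloor^2$. For each of the following properties, there is a game $G$ of order $n$ with an admissible point $p$ that has it.
\begin{enumerate}
\item[(a)] Near $p$, the set $\cL(G)$ is an analytically embedded cusp $y^{e+1}=x^e$ with $e=2^{N-1}$. Its ramification index is at least $e$ with respect to every linear function that is not constant on it.
\item[(b)] Near $p$, the set $\cL(G)$ consists of $2^N$ smooth branches through $p$ with distinct tangents.
\end{enumerate}
\end{thm}

\begin{proof}
Let $m=\lfloor n/36000\rfloor$, so that $n\ge4000(8m+1)$, and take the forms from Lemma~\ref{le:forms}.

(a) For small $a>0$, consider the following system of width $8m+1$ in $z,z'\in\R^N$:
\begin{gather*}
z_{k+1}=Q_k(z),\qquad z'_{k+1}=Q_k(z')\qquad(1\le k<N),\\
z'_1z'_N=z_N,\qquad z_1=a(2\sigma-1).
\end{gather*}
By Lemma~\ref{le:chain}(a), the origin is the only complex zero for $\sigma=\frac12$. By Lemma~\ref{le:chain}(b), the first line defines a smooth surface near the origin. It has analytic coordinates $x=z_1(1+O(z_1))$ and $y=z_1'(1+O(z_1'))$ in which $z_N=x^e$ and $z'_1z'_N=y^{e+1}$. So the zero set is locally the cusp $(x,y)=(s^{e+1},s^e)$. It is a graph over $\sigma$, and the derivative of the system with respect to $(z,z')$ is invertible on it for $s\ne0$. This gives the point $p$.

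Every linear function satisfies $\lambda-\lambda(p)=O(s^e)$ on the cusp. If its ramification index is $k$, then $x$ and $y$ are power series in $|\lambda-\lambda(p)|^{1/k}$. So is $s=x/y$, and it has positive order. Hence $k\ge e$.

(b) Consider the system $\zeta=2\sigma-1$, $Q_k(z)=\zeta^2$ for $1\le k\le N$, which has width $4m+1$. The forms $Q_k$ have no common complex zero $z\neq0$, since $Q_k(z)=z_k^2$ for the last $k$ with $z_k\ne0$. For small $c_{ijk}$, the equations $Q_k(z)=1$ have a regular real solution near each point of $\{\pm1\}^N$. By B\'ezout's theorem, they have no other solution. So the zero set consists of $2^N$ lines through one point with $\sigma=\frac12$, and we may start on any of them.
\end{proof}

To obtain many event points, we let the curve oscillate around $\sigma=1$.

\begin{thm}\label{th:events}
Let $n$ and $N$ be as in Theorem~\ref{th:large}. There is a non-empty open set of games of order $n$ in which every Lemke-Howson path contains at least $2^N$ event points. Almost all games in this set are non-degenerate and have finitely many event points.
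\end{thm}

\begin{proof}
Consider the system
\[
z_{k+1}=Q_k(z)-2\quad(1\le k<N),\qquad \sigma=1-\tfrac14(Q_N(z)-2).
\]
If all $c_{ijk}$ are replaced by zero, the zero set is a graph over $z_1$, and $z_1=2\cos\varphi$ gives $\sigma=1-\frac12\cos(2^N\varphi)$. For $z_1\le-2$, the polynomial $\sigma(z_1)$ increases from $-\infty$ to $\frac12$ with positive derivative. On $[-2,2]$, it stays in $[\frac12,\frac32]$ and crosses $1$ transversally $2^N$ times. By the implicit function theorem, for small $c_{ijk}$ there is a compact arc $\mathcal C$ of regular zeros which begins at a starting point, then stays in $0<\sigma<2$, and meets $\sigma=1$ in exactly $2^N$ transversal crossings.

Translate the starting point to the origin, and construct $G_1$ as in Section~\ref{se:host} with $\rho$ large. The set
\[
\{u(h):\tfrac12\le h\le h_1\}\ \cup\ \{u(h,H_z):h_1\le h\le h_1+3,\ (z,\sigma(h))\in\mathcal C\}
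\]
is a compact arc $\gamma([0,1])$ with $\gamma(0)=u(\frac12)$, in which each crossing has become a segment. By Propositions~\ref{pr:early} and~\ref{pr:late} and Lemma~\ref{le:section}(a), the set $\gamma((0,1))$ is open in the solution set of $G_1$. By Lemma~\ref{le:flat}, it contains non-event points $\gamma(s_0),\dots,\gamma(s_{2^N})$ of height greater than $h_1$, in this order, at which $\rank X$ is alternately $r+1$ and $r+2$.

We show that the paths of nearby games must follow $\gamma$. Let $\gamma(a)=u(\frac34)$ and $b=s_{2^N}$. Extend $\gamma^{-1}$ to a continuous function $\psi$ on the whole space. Choose a compact neighborhood $\mathcal T$ of $\gamma([a,b])$ on which $\tau>0$ and which contains no solution of $G_1$ off the arc. Then the compact set $\partial\mathcal T\cap\{a\le\psi\le b\}$ contains no solution of $G_1$, and hence none of any game $G$ close to $G_1$. Likewise, for $s\in\{a,s_0,\dots,s_{2^N}\}$, the solutions of $G$ in $\mathcal T$ with $\psi=s$ are close to $\gamma(s)$.

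A Lemke-Howson path of $G$ begins close to $u(1)$ and ends with $\tau=0$. So it leaves $\mathcal T\cap\{a<\psi<b\}$. It cannot leave through $\psi=a$, since there $V$ is positive definite and $Y=0$. Hence it passes close to $\gamma(s_0),\dots,\gamma(s_{2^N})$ in this order. The ranks are locally constant wherever $M$ and $M'$ are invertible. So there is an event point between any two consecutive passages.

The last claim follows from Lemmas~\ref{le:condI} and~\ref{le:generic}(b).
\end{proof}

Standard estimates from real algebraic geometry show that the exponent $n^2$ cannot be increased.

\begin{prop}\label{pr:upper}
Let $G$ be a game of order $n$. If it has finitely many event points, then it has at most $2^{O(n^2)}$. If $\cL(G)$ has dimension one near $p$, then the number of half-branches at $p$ and all their ramification indices are at most $2^{O(n^2)}$.
\end{prop}

\begin{proof}
Write $X,Y,W,V$ and $t$ as squares. This exhibits $\cL(G)$ as a projection of a real variety defined by quadratic equations in $O(n^2)$ variables. The same holds for its intersection with a sphere or a closed ball. It also holds for the set of event points, by adding a unit vector in the kernel of $(X+W)\oplus(Y+V)$. A real variety defined by quadratic equations in $k$ variables has at most $2\cdot3^{k-1}$ connected components \cite{milnor}. This bounds the number of event points and, using a small sphere around $p$, the number of half-branches.

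For the ramification index with respect to $\lambda$, take a generic linear function $\lambda'$. Its Puiseux series contains all exponents that occur in any coordinate. Project the intersection of $\cL(G)$ with a small ball around $p$ to the $(\lambda,\lambda')$-plane. Eliminating one block of $O(n^2)$ quantifiers describes the image by polynomials of degree $2^{O(n^2)}$ \cite[Theorem~14.16]{bpr}. The image has empty interior, so a non-zero polynomial among them vanishes on the projected half-branch. By the Newton-Puiseux theorem, its degree bounds the ramification index.
\end{proof}

\section{Conclusion and outlook}

For bimatrix games, non-degeneracy makes the Lemke-Howson path unique and its local structure trivial. We have shown that conditions I) and II) have neither effect for semidefinite games. Up to the constant in the exponent, they permit the largest ramification indices, numbers of branches and finite numbers of event points that the dimension of the strategy spaces allows. A tracing method which is meant for all non-degenerate games must therefore detect and resolve singularities between the event points as well.

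We have not optimized the constants or bounded the bit size of the payoffs. Our singular games are specially constructed, and only the bound on the event points is proved on an open set. The games of Savani and von Stengel have long paths for every dropped label. It remains open whether a non-degenerate semidefinite game can have $2^{\Omega(n^2)}$ event points on the paths of all its diagonal strategies at once.

\end{document}
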